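# Equal ever after: Permanent ties in min-sum belief propagation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief propagation; Min-sum; Constraint optimization; Tie breaking

## Abstract

On a single cycle, min-sum belief propagation can produce recurring ties that random unary costs do not remove. We ask whether such ties can always be waited out, or whether every variable can become tied and stay tied forever. We study synchronous, undamped min-sum on problems with pairwise constraints and unary costs.

We prove that on every connected non-bipartite graph with $N$ variables, each with at least two values, there is a nonempty open set of costs for which all variables are tied in every round from round $2N$ on. For two-valued variables we prove the converse: on a bipartite graph, random unary costs exclude this outcome with probability one. On a single cycle of length $n$, with arbitrary finite domains and generic unary costs, the largest possible number of permanently tied variables is the largest odd divisor of $n$.

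## 1. Introduction

Belief propagation [6] solves problems on graphical models by passing messages between neighboring nodes. Its min-sum version is a standard incomplete algorithm for constraint optimization. Each variable adds up the costs reported to it and selects a value of least total cost. The algorithm is exact on trees, and its convergence on a single cycle is well understood [5,9].

The usual guarantees assume that the selected value is unique. To enforce uniqueness, Farinelli et al. [4] add small random unary costs to the problem. Cohen, Rachmut, Lev and Zivan [2] showed that this *unary constraint method* can fail on a single cycle. When the algorithm oscillates, two values can collect the same costs in different orders, so the random costs cancel. They also suggested that such ties should occur on graphs with several cycles.

The ties established in [2] occur at particular iterations, once in each traversal of the algorithm's periodic route. An agent could hope to avoid them by reading its assignment at another iteration, or by letting an untied variable decide first. This raises a question that, to our knowledge, has not been studied. *Despite the random costs, can min-sum reach a state in which no variable ever again has a unique best value? If so, on which graphs?*

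The answer depends on the parity of the cycles. For synchronous, undamped min-sum with pairwise constraints, we make the following contributions:

1. On every connected non-bipartite graph, and for all domain sizes of at least two, we construct an open set of instances in which all variables are tied from round $2N$ on (Theorem 1). No sufficiently small change of the costs, unary or pairwise, removes these ties.
2. For two-valued variables on a bipartite graph, we prove that the unary constraint method almost surely leaves some variable untied in one of any two consecutive rounds (Theorem 2). Together with Theorem 1, this answers the question for two-valued variables. For such variables the same argument gives guarantees on every graph, provided that the updates are sequential or that the run reaches a fixed point (Proposition 2).
3. On a cycle of length $n$, with arbitrary finite domains and generic unary costs, we prove that the maximum number of permanently tied variables is the largest odd divisor of $n$ (Theorem 3). Thus all variables of a cycle of length 1023 can be tied forever, but at most one variable of a cycle of length 1024.

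Section 2 gives background and Section 3 develops the tools for handling perturbations. Section 4 contains the results, and Section 5 states what remains open.

## 2. Background

### 2.1. Constraint optimization

Let $G=(V,E)$ be a finite, simple, connected graph with $N$ nodes. Node $i$ holds a variable $X_i$ with domain $\{0,\dots,d_i-1\}$, where $d_i\ge2$. An *instance* consists of a cost table $T_{ij}(x,y)=T_{ji}(y,x)$ for every edge, and unary costs $\theta_i(x)$ for every variable. The goal is an assignment of minimal total cost.

For fixed $G$ and fixed domains, the instances form a Euclidean space. We allow negative costs, since adding a constant to a table or to $\theta_i$ affects none of our results. The word "bipartite" always refers to $G$, not to its factor graph.

### 2.2. Min-sum belief propagation

Let $Q_{i\to j}$ be the message from $X_i$ to the function-node of edge $ij$, and let $R_{i\to j}$ be the message from that function-node to $X_j$. Starting from $Q^0=0$, round $t\ge1$ computes

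$$
\begin{aligned}
R^t_{i\to j}(y)&=\min_x\big[T_{ij}(x,y)+Q^{t-1}_{i\to j}(x)\big],\\
b_i^t&=\theta_i+\sum_{k:\,ki\in E}R^t_{k\to i},\qquad
Q^t_{i\to j}=b^t_i-R^t_{j\to i}.
\end{aligned}\tag{1}
$$

Variable $X_i$ selects a minimizer of $b_i^t$. We omit normalizing constants, which do not affect this selection. Round $t$ corresponds to iterations $2t-1$ and $2t$ in the convention of [2].

### 2.3. Ties in min-sum

On a single cycle, min-sum eventually follows a periodic route of least mean cost [5]. Let $\bar d$ be the number of times this *minimal route* winds around the cycle. Cohen et al. [2] proved that if $\bar d>1$ and the run follows the route from the start, then ties recur every $\bar dn$ rounds. For other runs they gave conditions on the initial parts, or *tails*, of the routes.

Other work mostly concerns fixed points. The local optimality theorem of Weiss and Freeman [10] applies to fixed points without ties. Weiss, Yanover and Meltzer [11] related ties to fractional solutions of the linear programming (LP) relaxation. On their random instances with fully fractional solutions, convex variants of belief propagation converged with all variables tied, whereas the ordinary algorithm did not converge.

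For maximum weight independent set, Sanghavi, Shah and Willsky [7] proved that a variable with a fractional optimal LP value either keeps changing its estimate or ends up tied. Their theorem does not say which alternative occurs. For matchings on bipartite graphs, a recent preprint [13] excludes tied fixed points by deriving a linear relation among the random weights.

Bipartiteness plays a different role here. Fixed points with all variables tied exist robustly on every connected graph with a cycle, including bipartite ones (Section 4.2). Our results concern the states that the algorithm actually reaches.

## 3. Preliminaries

**Definition 1.** A variable $X_i$ is **tied** in round $t$ if $b_i^t$ has more than one minimizer. It is **permanently tied** if it is tied in every round from some round on. An instance ends in **total equality** if all its variables are permanently tied.

For two-valued variables, a tie is the assignment equality of [2]. For larger domains we count only equalities at the minimum, since these are the ones that affect the selection.

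**Definition 2.** Let $\Lambda$ be the set of integer combinations of the entries of the tables $T_{ij}$. An instance is **generic** if no integer combination of the numbers $\theta_i(x)$, with coefficients not all zero, belongs to $\Lambda$.

For fixed tables, the non-generic unary costs lie in countably many hyperplanes. Hence the unary constraint method, which adds independent noise with a density to every $\theta_i(x)$, makes any instance generic with probability one.

For two-valued variables, only the difference between the costs of value 1 and value 0 matters. Write $h,q,r,B$ for these differences in $\theta,Q,R,b$. Then (1) becomes

$$
r^t_{i\to j}=\varphi_{ij}(q^{t-1}_{i\to j}),\qquad
B_i^t=h_i+\sum_k r^t_{k\to i},\qquad
q^t_{i\to j}=B_i^t-r^t_{j\to i},\tag{2}
$$

where

$$
\varphi_{ij}(q)=\min\{T_{ij}(0,1),\,T_{ij}(1,1)+q\}-\min\{T_{ij}(0,0),\,T_{ij}(1,0)+q\}.
$$

Variable $X_i$ is tied exactly when $B_i^t=0$.

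The next operation is the standard reparametrization of a graphical model; see, e.g., [8].

**Definition 3.** Let $\gamma=(\gamma_{i\to j})$ assign a real number to each directed edge. The **shift** of a two-valued instance by $\gamma$ has tables $T_{ij}(x,y)+\gamma_{i\to j}x+\gamma_{j\to i}y$ and unary costs $\theta_i(x)-x\sum_j\gamma_{i\to j}$.

A shift leaves the cost of every complete assignment unchanged.

**Lemma 1.** *The run on the shifted instance from $q^0=0$ has the same values $B_i^t$ as the run on the original instance from $q^0=\gamma$.*

**Proof.** The shifted edge map is $q\mapsto\varphi_{ij}(q+\gamma_{i\to j})+\gamma_{j\to i}$. By induction, the shifted messages are $q^t_{i\to j}-\gamma_{i\to j}$ and $r^t_{i\to j}+\gamma_{j\to i}$. The terms involving $\gamma$ cancel in $B_i^t$. □

**Definition 4.** Fix a spanning tree of $G$ and one edge outside it, the *closing edge*. Call the remaining edges *extra*. A two-valued instance is **normal** if $\theta=0$ and its tables have the forms

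$$
\text{tree: }\begin{pmatrix}0&*\\ *&0\end{pmatrix},\qquad
\text{closing: }\begin{pmatrix}g&0\\0&*\end{pmatrix},\qquad
\text{extra: }\begin{pmatrix}0&0\\0&*\end{pmatrix},
$$

where $g$ and the starred entries are independent real parameters.

If all starred entries exceed $L$, then for $|q|\le L$ the edge maps, in both directions, are

$$
\text{tree: } q,\qquad \text{closing: } -\min\{g,q\},\qquad \text{extra: } -\min\{0,q\}.\tag{3}
$$

The *ideal run* of a pair $(g,\gamma)$ is recursion (2) with $h=0$, the maps (3), and $q^0=\gamma$.

**Lemma 2.** *Let $\Omega$ be a nonempty open set of pairs $(g,\gamma)$ whose ideal runs satisfy $|q^t_{i\to j}|\le L$ for all $t\ge0$, with one common $L$. For any domain sizes $d_i\ge2$, there is a nonempty open set of instances on $G$, each of which has the same tied variables in every round as the ideal run of some pair in $\Omega$.*

**Proof.** First let all variables be two-valued. Consider the linear map that takes a normal instance, shifts it by $\gamma$, and adds one constant to each table and to each $\theta_i$. Its domain has dimension

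$$(|E|+N)+2|E|+(|E|+N)=4|E|+2N,$$

which is the dimension of the space of instances.

The map is injective. Suppose its output is zero. The tables give $\gamma_{i\to j}=0$ on extra edges, $\gamma_{i\to j}=-\gamma_{j\to i}$ on tree edges, and $\gamma_{i\to j}=\gamma_{j\to i}$ on the closing edge. The unary costs give $\sum_j\gamma_{i\to j}=0$ for every $i$. Summing over $i$ shows that $\gamma$ vanishes on the closing edge. Removing the leaves of the tree one at a time then gives $\gamma=0$, and all other parameters vanish as well.

The map is therefore a linear bijection. It sends the set of parameters with $(g,\gamma)\in\Omega$ and all starred entries above $L$ to an open set. By Lemma 1 and (3), this set has the required property.

For larger domains, restrict to a nonempty open subset on which all costs are below some $K$. Let every table entry and unary cost involving a value $x\ge2$ be any number above $K$. Assume inductively that $Q^{t-1}(x)\ge Q^{t-1}(0)$ for all $x\ge2$ in every message. Then the new values never attain the minimum in (1) for $y\in\{0,1\}$. For $y\ge2$,

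$$R^t(y)\ge K+\min_xQ^{t-1}(x)\ge R^t(0).$$

Hence $Q^t(y)>Q^t(0)$ and $b^t(y)>b^t(0)$. The new values neither affect the run on $\{0,1\}$ nor minimize a belief. □

**Example 1.** Consider a triangle with no unary costs and with tables

$$
T_{01}=\begin{pmatrix}0&5\\5&4\end{pmatrix},\qquad
T_{12}=\begin{pmatrix}4&5\\5&0\end{pmatrix},\qquad
T_{20}=\begin{pmatrix}3&0\\4&5\end{pmatrix},
$$

where the first variable indexes the rows. The unique optimal assignment is $(0,0,0)$. Min-sum produces the following differences.

| Round | 1 | 2 | 3 | 4 | 5 | 6 and later |
|---|---|---|---|---|---|---|
| $B_0$ | 1 | 0 | 1 | 0 | 1 | 0 |
| $B_1$ | 0 | 1 | 1 | 1 | 0 | 0 |
| $B_2$ | 0 | 1 | 1 | 1 | 0 | 0 |

The algorithm selects the optimum in round 3, and from round 6 on no variable has a preference. Up to constants, this instance is a shifted normal instance with $g=1$, starred entries 3 and $|\gamma_{i\to j}|=2$. It lies in the open set constructed in the proof of Theorem 3(b), so its total equality survives all sufficiently small perturbations.

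## 4. Conditions for permanent equality

### 4.1. Graphs with an odd cycle

In an ideal run, the closing edge reverses the sign of a message and cuts large positive inputs down to $g$. We will arrange that every node of the cycle eventually receives $g$ from one side and $-g$ from the other.

There are two obstacles. The extra edges stay silent only while the differences $B$ are nonnegative. In addition, distant variables keep disturbing the cycle long after the run begins. We handle both by centering the construction and making later disturbances much smaller than earlier ones.

Let $G$ be non-bipartite. Choose a cycle of odd length $n=2m+1$, and extend it to a connected spanning subgraph $H$ with no other cycle. Let $v_0$ be a node of the cycle whose largest distance in $H$ to another node is minimal, and let $F$ be that distance. Number the cycle $v_{-m},\dots,v_m$.

We take $v_mv_{-m}$ as the closing edge and the rest of $H$ as the spanning tree. The nodes off the cycle, called *pendant* nodes, form trees hanging from the nodes $v_k$. Let $\eta_k\ge0$ be the height of the tree at $v_k$, and let $\delta(u)$ be the distance in $H$ from $v_0$ to $u$. Thus $F=\max_k(\eta_k+|k|)$.

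**Lemma 3.** *The inequality $\eta_k+|k|\ge F-1$ holds for some $k\le0$ and for some $k\ge0$.*

**Proof.** Suppose that $\eta_k+|k|\le F-2$ for all $k\le0$. Then all nodes of the corresponding trees are within distance $F-1$ of $v_1$. So are all nodes of the trees with $k\ge1$, because they are closer to $v_1$ than to $v_0$. This contradicts the choice of $v_0$. The other case is symmetric. □

Put $\varepsilon=1/(4N^2)$. For each pendant node $u$ choose
$$\omega_u\in(\varepsilon^{\delta(u)},\,2\varepsilon^{\delta(u)}).$$
For $t\ge1$, let $z_u^t$ be the sum of $\omega$ over the nodes exactly $t-1$ levels below $u$. A nonzero $z_u^t$ lies between $\varepsilon^{\delta(u)+t-1}$ and $2N\varepsilon^{\delta(u)+t-1}$. Also, $z_u^t=0$ implies $z_u^{t+2}=0$. Hence

$$z_u^{t+2}\le z_u^t,\qquad z_u^2<1.\tag{4}$$

For $t\ge1$, let $w_k^t$ be the sum of $\omega$ over the pendant nodes exactly $t$ levels below $v_k$. For $t\le0$, choose $w_k^t$ freely in $(\varepsilon^{t+|k|},2\varepsilon^{t+|k|})$. These free values will encode the initial messages on the cycle. For all integers $t$,

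$$
w_k^t=0\ \text{ if }t>\eta_k,\qquad
\varepsilon^{t+|k|}<w_k^t<2N\varepsilon^{t+|k|}\ \text{ if }t\le\eta_k.\tag{5}
$$

Call $t+|k|$ the *rank* of $w_k^t$. Terms of rank above $F$ vanish. Let $W(s)$ be the sum of all terms of rank greater than $s$, and put

$$P(s)=\sum_{j=-m}^m w_j^{s+j},\qquad \bar P(s)=\sum_{j=-m}^m w_j^{s-j}.$$

Every term of $P(s)$ and of $\bar P(s)$ has rank at least $s$.

**Lemma 4.** *For every integer $s$, both $P(s)$ and $\bar P(s)$ are at least $W(s)$.*

**Proof.** If $s\ge F$, then $W(s)=0$. Otherwise, Lemma 3 gives $k\le0$ with $s+k\le\eta_k$. By (5), $P(s)\ge w_k^{s+k}>\varepsilon^s$. Using $k\ge0$ instead gives $\bar P(s)>\varepsilon^s$. There are $n\le N$ terms of each rank, so
$$W(s)\le \frac{2N^2\varepsilon^{s+1}}{1-\varepsilon}\le\varepsilon^s.\qquad\square$$

Fix $g>0$. The following numbers will be the messages $r^t$ that reach $v_k$ from its predecessor and from its successor on the cycle, respectively:

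$$
\begin{aligned}
a_k^t&=-\sum_{j<k}w_j^{t-k+j}+
\begin{cases}-g,&t+k\text{ even},\\ g+P(t-k-n),&t+k\text{ odd},\end{cases}\\[4pt]
\bar a_k^t&=-\sum_{j>k}w_j^{t+k-j}+
\begin{cases}g+\bar P(t+k-n),&t+k\text{ even},\\ -g,&t+k\text{ odd}.\end{cases}
\end{aligned}\tag{6}
$$

Choose the initial messages $\gamma$ as follows.

- On extra edges, take $\gamma\in(1,2)$ in both directions.
- For a pendant node $u$ with parent $p$, take $\gamma_{u\to p}=-\omega_u$ and $\gamma_{p\to u}\in(1,2)$.
- On the path $v_{-m},\dots,v_m$, take each $\gamma$ equal to the message that (6) prescribes for that directed edge at $t=1$.
- On the closing edge, (6) prescribes $-g$ in one direction and a positive number in the other at $t=1$. In the first direction take $\gamma\in(g+1,g+2)$. In the second take $\gamma$ to be the negative of the prescribed number.

**Proposition 1.** *In the ideal run of $(g,\gamma)$, every node $u$ satisfies $B_u^t\ge0$ for all $t\ge1$, and $B_u^t=0$ for all $t\ge2N$.*

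**Proof.** We prove the following statements by induction on $t$:

1. All messages $r^t$ on extra edges are zero.
2. $r^t_{u\to p}=-z_u^t$ for every pendant node $u$ with parent $p$.
3. The messages $r^t$ on the cycle are given by (6).
4. $B_u^t\ge0$ for every node $u$.

Statements 1–3 hold at $t=1$ by the choice of $\gamma$. Assume that they hold up to round $t$, and that statement 4 holds before round $t$.

*Statement 4 on the cycle.* The pendant children of $v_k$ contribute $-w_k^t$ in total. Hence

$$
B_{v_k}^t=a_k^t+\bar a_k^t-w_k^t
=-\sum_j w_j^{t-|k-j|}+
\begin{cases}\bar P(t+k-n),&t+k\text{ even},\\ P(t-k-n),&t+k\text{ odd}.\end{cases}\tag{7}
$$

Each subtracted term has rank
$$t-|k-j|+|j|\ \ge\ t-|k|\ >\ t+|k|-n,$$
because $2|k|<n$. The subtracted sum is therefore at most $W(t\pm k-n)$, for either sign. Lemma 4 gives $B_{v_k}^t\ge0$.

*Statement 4 at a pendant node $u$.* The children of $u$ contribute $-z_u^{t+1}$ in total. Thus $B_u^1=\gamma_{p\to u}-z_u^2>0$. For $t\ge2$, the parent sends $B_p^{t-1}+z_u^{t-1}$. By (4),

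$$B_u^t=B_p^{t-1}+z_u^{t-1}-z_u^{t+1}\ge0.\tag{8}$$

*Statements 1 and 2 in round $t+1$.* On an extra edge, $q^t_{i\to j}=B_i^t\ge0$, so the next message is zero by (3). A pendant node $u$ sends its parent the sum received from its children, which is $-z_u^{t+1}$.

*Statement 3 in round $t+1$.* For $k<m$, the message to $v_{k+1}$ is $a_k^t-w_k^t=a_{k+1}^{t+1}$. The input to the closing edge at $v_m$ is

$$
a_m^t-w_m^t=\begin{cases}-g-P(t-m),&t+m\text{ even},\\ g+P(t-m-n)-P(t-m),&t+m\text{ odd}.\end{cases}
$$

In the first case the output is $g+P(t-m)$. In the second case, Lemma 4 gives $P(t-m)\le W(t-m-n)\le P(t-m-n)$, so the output is $-g$. Both outputs equal $a_{-m}^{t+1}$, since $t+1-m$ and $t+m$ have opposite parities. This is where the odd length of the cycle is used.

In the other direction, $\bar a_k^t-w_k^t=\bar a_{k-1}^{t+1}$ for $k>-m$. The calculation at the closing edge is the same, with $\bar P$ in place of $P$ and the two parities exchanged. This completes the induction.

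If $t>F+n+|k|$, all terms in (7) have rank above $F$, so $B_{v_k}^t=0$. Using (8) and induction on depth, $B_u^t=0$ whenever $t>F+n+\delta(u)$. Finally, $\delta(u)\le F\le m+N-n$, so $F+n+\delta(u)\le2N-1$. □

**Theorem 1.** *Let $G$ be a connected non-bipartite graph with $N$ nodes, with any domain sizes $d_i\ge2$. There is a nonempty open set of instances on which the synchronous run (1) leaves every variable tied in every round $t\ge2N$.*

**Proof.** Let $\Omega$ be the set of pairs $(g,\gamma)$ constructed above with $g\in(1,2)$. Only terms $w_k^t$ with $t>-2n$ enter (6) in positive rounds. Thus $\Omega$ is a linear image of a bounded open box of finite dimension. Equations (6)–(8) and statements 1–2 bound all messages uniformly over $\Omega$ and over time. By Lemma 2 and Proposition 1, it remains to show that $\Omega$ is open. For this it suffices that the linear map is onto.

The number $g$, the coordinates of $\gamma$ off the cycle, and one coordinate on the closing edge are chosen directly. The other $2n-1$ coordinates are, up to sign, the numbers $a_k^1$ and $\bar a_k^1$ other than the one equal to $-g$. Each of these contains a free parameter that occurs in none of the others:

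- $a_k^1$ contains $w_{-m}^{\tau}$, where $\tau=1-k-m$ for odd $k$ and $\tau=1-k-n-m$ for even $k$.
- $\bar a_k^1$ contains $w_m^{\tau}$, where $\tau=1+k-m$ for even $k$ and $\tau=1+k-n-m$ for odd $k$.

Within each list the times $\tau$ are distinct and nonpositive. In (6) at $t=1$, the first list contains all occurrences of $w_{-m}^\tau$ with $\tau\equiv m\pmod2$. The second contains all occurrences of $w_m^\tau$ with $\tau\equiv m+1\pmod 2$. Hence the $2n-1$ coordinates can be adjusted independently, and the map is onto. □

The two-valued instances constructed here are not ambiguous as optimization problems. In the normal instance, the all-zero assignment costs $g$ and every other assignment costs more than $L$, which can be arbitrarily large.

### 4.2. Bipartite graphs

Throughout this subsection the variables are two-valued. The obstruction to total equality is arithmetic: a tied variable returns each message it receives, up to a sign and an element of $\Lambda$.

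**Lemma 5.** *Let $r$ be a value of $\varphi_{ji}$, and let $r'=\varphi_{ij}(-r)$. Then:*

*(a) $r'+r\in\Lambda$ or $r'-r\in\Lambda$;*

*(b) $\varphi_{ji}(-r')=r$;*

*(c) if $\varphi_{ji}$ takes the value $r$ at two different points, then $r\in\Lambda$.*

**Proof.** Write $t_{xy}=T_{ij}(x,y)$. The function
$$\varphi_{ji}(q)=\min\{t_{10},t_{11}+q\}-\min\{t_{00},t_{01}+q\}$$
equals $t_{11}-t_{01}$ to the left of its breakpoints and $t_{10}-t_{00}$ to their right. Between them it has slope $1$ or $-1$. This proves (c), and shows that $r$ lies between these two constants.

If $t_{11}-t_{01}\le r\le t_{10}-t_{00}$, then $r'=t_{11}-t_{00}-r$, and $\varphi_{ji}(-r')=(t_{00}+r)-t_{00}=r$.

If $t_{10}-t_{00}\le r\le t_{11}-t_{01}$, then $r'=t_{01}-t_{10}+r$, and $\varphi_{ji}(-r')=t_{10}-(t_{10}-r)=r$. □

Let $\Gamma$ be the additive group generated by $\Lambda$ and the numbers $h_i$. All messages belong to $\Gamma$, so in both cases of (a),

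$$r+r'\in\Lambda+2\Gamma.\tag{9}$$

On the other hand, a generic instance satisfies

$$\sum_{i\in U}h_i\notin\Lambda+2\Gamma\quad\text{for every nonempty }U\subseteq V.\tag{10}$$

Otherwise, an integer combination of the $h_i$ with odd coefficients on $U$ would belong to $\Lambda$.

**Theorem 2.** *Consider a generic two-valued instance on a bipartite graph with sides $V_1,V_2$. For every $t\ge1$, some variable of $V_1$ is untied in round $t$, or some variable of $V_2$ is untied in round $t+1$.*

**Proof.** Suppose not. For an edge $ij$ with $i\in V_1$, the equation $B_i^t=0$ gives $r^{t+1}_{i\to j}=\varphi_{ij}(-r^t_{j\to i})$. Moreover,

$$
0=\sum_{i\in V_1}B_i^t+\sum_{j\in V_2}B_j^{t+1}
=\sum_{i\in V}h_i+\sum_{ij\in E,\ i\in V_1}\big(r^t_{j\to i}+r^{t+1}_{i\to j}\big).
$$

By (9), the last sum belongs to $\Lambda+2\Gamma$. This contradicts (10). □

The proof uses (10) only for $U=V$. Consequently, when all costs are integers, no randomness is needed: it suffices to add $1/2$ to the cost of one value of one variable.

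**Corollary 1.** *For two-valued variables on a connected graph $G$, the instances that end in total equality under (1) have positive Lebesgue measure if and only if $G$ is not bipartite.*

**Proof.** Combine Theorems 1 and 2, noting that non-generic instances have measure zero. □

The same argument shows that synchrony and oscillation are both essential to Theorem 1 for two-valued variables. In *sequential* min-sum, the messages $r$ start at zero and the run consists of sweeps. In each sweep every variable acts once, in any order. When $X_i$ acts, it computes $B_i$ from the current messages and sets $r_{i\to j}=\varphi_{ij}(B_i-r_{j\to i})$ for all neighbors $j$.

**Proposition 2.** *Consider a generic two-valued instance on any graph.*

*(a) In every sweep of sequential min-sum after the first, some variable is untied when it acts.*

*(b) If the synchronous run satisfies $r^{t+1}=r^t$ for some $t\ge1$, then no variable is tied in round $t$ or later.*

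**Proof.** (a) Suppose that every variable is tied when it acts. Consider an edge $ij$ on which $i$ acts first. Then $i$ reads a value $r$ of $\varphi_{ji}$, and $j$ reads $\varphi_{ij}(-r)$. Summing the equations $B_i=0$ and applying (9) contradicts (10).

(b) The messages are constant from round $t$ on. Let $U$ be the set of tied variables, and suppose that it is nonempty. For $i\in U$ and a neighbor $j$, we have $r_{i\to j}=\varphi_{ij}(-r_{j\to i})$. If $j\in U$, the two messages on this edge satisfy (9). If $j\notin U$, Lemma 5(b) gives
$$\varphi_{ji}(-r_{i\to j})=r_{j\to i}=\varphi_{ji}(B_j-r_{i\to j})$$
with $B_j\ne0$, so $r_{j\to i}\in\Lambda$ by Lemma 5(c). Summing $B_i=0$ over $U$ again contradicts (10). □

Part (b) does not say that tied fixed points are absent. For $g>0$, the zero messages are a fixed point of the maps (3). By the change of coordinates in Lemmas 1 and 2, every connected graph with a cycle therefore has an open set of instances with a fixed point at which all variables are tied. On the generic ones, the run from zero never arrives at that fixed point.

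### 4.3. Single-cycle graphs

Let $G$ be a cycle $X_0,\dots,X_{n-1}$ with arbitrary finite domains, and consider a generic instance. We use the description of min-sum by routes from [5], together with the standard potentials of min-plus algebra [1].

Form a directed graph with nodes $(i,x)$, where $i$ is taken modulo $n$. Give the arc $(i,x)\to(i+1,y)$ the cost $T_{i,i+1}(x,y)+\theta_{i+1}(y)$. A *route* is a walk $\rho$ in this graph, and $c(\rho)$ is its cost. Write $\theta(v)$ for the unary cost of a node $v$. Unrolling (1) shows that $b_i^t(x)$ is the minimum of $c(\rho)-\theta(v)$ over routes with $2t$ arcs and midpoint $(i,x)$, where $v$ is the last node.

Let $\lambda$ be the least mean arc cost of a directed cycle. Let $\pi(v)$ be the least cost of a route ending at $v$ when $\lambda$ is subtracted from every arc. The reduced costs
$$\tilde c(u\to v)=c(u\to v)-\lambda+\pi(u)-\pi(v)$$
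are nonnegative. The cycles of mean $\lambda$ are exactly those made of *zero arcs*, that is, arcs with $\tilde c=0$.

**Lemma 6.** *There is exactly one simple directed cycle $M$ of zero arcs. A route of zero arcs that starts and ends on $M$ follows $M$ throughout.*

**Proof.** Two such cycles satisfy $|M'|\,c(M)=|M|\,c(M')$. By genericity, they have the same nodes. An arc of $M'$ outside $M$ would close a zero cycle with part of $M$ on fewer nodes, which is impossible for the same reason. For the second claim, close the route along $M$. Every arc of the resulting closed walk lies on a simple cycle of zero arcs. □

This cycle is the minimal route. Its length is $\ell=\bar dn$. Write its nodes in order as $\mu_p$, $p\in\mathbb Z_\ell$, with $\mu_p$ belonging to $X_{p\bmod n}$. For $j\in\mathbb Z_\ell$, define the cheapest tails

$$
\begin{aligned}
\alpha_j&=\min\{\tilde c(\rho)-\pi(u):\ \rho\text{ has }k\ge0\text{ arcs and leads from some }u\text{ to }\mu_{j+k}\},\\
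\beta_j&=\min\{\tilde c(\rho)+\pi(v)-\theta(v):\ \rho\text{ has }k\ge0\text{ arcs and leads from }\mu_{j-k}\text{ to some }v\}.
\end{aligned}
$$

The minima exist because reduced costs of routes take finitely many values below any bound. A tail can be prolonged along $M$ at no reduced cost. Hence, for all large $t$, every minimum is attained with exactly $t$ arcs, and

$$b^t_{p\bmod n}(\mu_p)=2t\lambda+\alpha_{p-t}+\beta_{p+t}.\tag{11}$$

**Lemma 7.** *The numbers $\alpha_j$ are pairwise distinct, and so are the numbers $\beta_j$.*

**Proof.** Let $0<e<\ell$, and let routes $\rho,\rho'$ with $t$ arcs attain $\alpha_j,\alpha_{j+e}$. Then $\alpha_j=c(\rho)-t\lambda-\pi(\mu_{j+t})$, and similarly for $\alpha_{j+e}$. The segment $Y$ of $M$ from $\mu_{j+t}$ to $\mu_{j+e+t}$ has zero reduced cost. Therefore

$$\alpha_j-\alpha_{j+e}=c(\rho)-c(\rho')+c(Y)-\frac e\ell\,c(M).$$

The coefficient of $\theta(\mu_0)$ on the right is an integer minus $e/\ell$, so it is nonzero. After multiplication by $\ell$, genericity shows that the difference is nonzero. The same calculation applies to $\beta_j=c(\rho)-\theta(v)-t\lambda+\pi(\mu_{j-t})$. □

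Each residue class modulo $n$ in $\mathbb Z_\ell$ thus contains a unique minimizer of $\alpha$. Let $A$ be the set of these $n$ minimizers, and define $A'$ likewise for $\beta$.

**Proposition 3.** *If $j+j'=2p$ in $\mathbb Z_\ell$ for some $j\in A$ and $j'\in A'$, then $X_{p\bmod n}$ is untied in infinitely many rounds.*

**Proof.** Let $i=p\bmod n$, and take a large $t\equiv p-j\pmod\ell$. Then $p-t=j$ and $p+t=j'$ in $\mathbb Z_\ell$. Let $\rho$ be any route attaining $\min_xb_i^t(x)$.

By (11), $\tilde c(\rho)$ is bounded independently of $t$. So $\rho$ has a bounded number of nonzero arcs. Any sufficiently long sequence of zero arcs contains a cycle, and therefore meets $M$. Thus, for large $t$, the route meets $M$ both before and after its midpoint.

Split $\rho$ at two such visits, and let $\rho_0$ be the middle part. Then

$$\min_xb_i^t(x)\ge2t\lambda+\alpha_s+\tilde c(\rho_0)+\beta_{s'},$$

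where the indices of the two tails satisfy $s\equiv j$ and $s'\equiv j'$ modulo $n$. By (11), the left side is at most $2t\lambda+\alpha_j+\beta_{j'}$. Hence $s=j$, $s'=j'$ and $\tilde c(\rho_0)=0$.

By Lemma 6, $\rho_0$ follows $M$. The midpoint of $\rho$ is therefore $\mu_{j+t}=\mu_p$, and the minimizer is unique. □

**Theorem 3.** *Let $G$ be a cycle of length $n=2^\kappa n_0$, with $n_0$ odd, and with any finite domain sizes $d_i\ge2$.*

*(a) In a generic instance, the indices of all permanently tied variables are congruent modulo $2^\kappa$. In particular, there are at most $n_0$ such variables. If $\bar d$ is odd, there are none.*

*(b) There is a nonempty open set of instances in which the $n_0$ variables $X_k$ with $2^\kappa\mid k$ are tied in every round $t\ge2n$.*

**Proof.** (a) Suppose first that $\bar d$ is odd. Given $i$, choose $j\in A$ and $j'\in A'$ congruent to $i$ modulo $n$. Then $j+j'=2i+en$ for some integer $e$. Since $\bar d$ is odd, $e\equiv2e'\pmod{\bar d}$ for some $e'$. Proposition 3 with $p=i+e'n$ shows that $X_i$ is not permanently tied.

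Now let $\bar d$ be even, and reduce $A$ and $A'$ modulo $2n$. Each of the resulting sets contains exactly one element of every pair $\{j,j+n\}$. If $X_i$ is permanently tied, Proposition 3 shows that $A'$ is disjoint from $2i-A$ in $\mathbb Z_{2n}$. Both sets have $n$ elements, so they are complementary.

If $X_{i'}$ is also permanently tied, then $2i-A=2i'-A$. Thus $A$ is invariant under translation by $2(i-i')$, and hence by $2\gcd(i-i',n)$. It is not invariant under translation by $n$. So $2\gcd(i-i',n)$ does not divide $n$, which means that $2^\kappa$ divides $i-i'$.

(b) Take $X_{n-1}X_0$ as the closing edge. Put $\sigma(j)=(-1)^{\lfloor j/2^\kappa\rfloor}$. This function has period $2^{\kappa+1}$ and satisfies $\sigma(j+n)=-\sigma(j)$. Fix $L>0$. Let $\Omega$ consist of the pairs with $0<g<|\gamma_{i\to j}|<L$ for which, for $0\le k<n$, $\gamma_{k\to k+1}$ has sign $\sigma(-k)$ and $\gamma_{k\to k-1}$ has sign $-\sigma(k)$.

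In the ideal run, messages circulate unchanged except at the closing edge. There every message changes sign, and a positive input has its magnitude reduced to $g$. All magnitudes therefore stay in $[g,L)$. By induction, the two messages reaching $X_k$ in round $t$ have signs $\sigma(t-k)$ and $-\sigma(t+k)$.

Within $2n$ rounds, each circulating message enters the closing edge twice, once with positive sign. From then on its magnitude is $g$. Thus

$$B_k^t=g\big(\sigma(t-k)-\sigma(t+k)\big)\qquad(t\ge2n),$$

which vanishes whenever $2^\kappa\mid k$. Lemma 2 completes the proof. □

Every nonempty open set contains generic instances, so the bound $n_0$ in (a) is attained.

## 5. Conclusion

The ties that survive the unary constraint method cannot always be waited out. On every connected graph with an odd cycle, synchronous min-sum can leave all variables tied forever, on an open set of costs. For two-valued variables, an odd cycle is also necessary, and random unary costs combined with sequential updates prevent total equality on every graph. On a single cycle with arbitrary finite domains and generic unary costs, the largest odd divisor of the length is the exact limit on the number of permanently tied variables.

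Three questions remain open. First, we have not determined whether total equality can occur generically on bipartite graphs with several cycles when variables have more than two values. Second, Theorem 1 gives positive probability under any cost distribution with an everywhere positive density, but we have not estimated that probability. Third, our results do not cover damping [3,12]. Damped messages need not be integer combinations of the costs, so the parity argument does not apply to them.
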